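\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The size of a robust Schwarz coarse space that depends continuously on the coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy-minimizing coarse space of Wang, Chung, and Kim gives a two-level overlapping Schwarz preconditioner that is robust for high contrast scalar elliptic problems. As a function of the coefficient, this space has jumps. We ask how much larger a robust coarse space must be if it is to depend continuously on the coefficient, as the output of a neural network does. We treat linear elements on uniform meshes of size $h$, with square or cubic subdomains of size $H$ and overlap $\delta\le H/4$.

In three dimensions, consider the coefficients with at most five local eigenvalues below $c(\delta/H)^2$ in each subdomain. For large $H/h$, every continuous choice whose condition number is bounded on this class needs on the order of $(H/h)^2$ functions per subdomain. This is the order of the entire interface, and it is sharp. On a Lipschitz family of coefficients with $q$ parameters, $q$ additional global functions suffice. In two dimensions, a continuous choice of $3l$ locally supported functions per subdomain attains, for every coefficient, the condition number bound given by $l$ eigenfunctions.
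\end{abstract}

\begin{keywords}
overlapping Schwarz method, high contrast, coarse space, continuous selection, Borsuk--Ulam theorem
\end{keywords}

{\bf AMS(MOS) subject classifications.} 65F08, 65N55, 55M20

\section{Introduction}
We consider finite element discretizations of
\begin{equation}\label{model}
-\nabla\cdot(\rho\nabla u)=f\quad\text{in }\Omega=(0,1)^r,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $r=2,3$ and the coefficient $\rho>0$ may change by many orders of magnitude between elements. Wang, Chung, and Kim \cite{WCK} precondition this problem by a two-level overlapping Schwarz method whose coarse space is built in two steps, following \cite{CEL}. Each of the $N$ subdomains contributes the eigenfunctions of a local problem whose eigenvalues lie below a tolerance $\Lambda$. These functions then serve as constraints in an energy minimization. If no subdomain contributes more than $l$ functions, the coarse space has dimension at most $lN$ and the condition number is at most $C(1+\Lambda^{-1})$, whatever the contrast.

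This coarse space is a discontinuous function of $\rho$. It jumps when an eigenvalue crosses $\Lambda$. Keeping exactly $l$ eigenfunctions only moves the jumps to the coefficients at which the $l$th and $(l+1)$st eigenvalues meet. Our question is whether the jumps can be removed by allowing a few more coarse functions. It matters when many coefficients have to be treated and the local problems are replaced by an interpolant or a neural network, as in \cite{CKLZ,Liu,KLW,BCL}. In \cite{Liu}, for example, a five-dimensional space is produced for each coarse element of a planar mesh. A network with continuous activations and a fixed number of outputs defines continuous spanning functions, however it is trained.

Our main result is that the answer is negative in three dimensions. Let $h$, $H$, and $\delta\le H/4$ be the mesh size, the subdomain size, and the overlap, on uniform partitions. Take $\Lambda=c(\delta/H)^2$, which is a constant when $H/\delta$ is fixed. Consider the coefficients of contrast at most $\eta$ for which the method of \cite{WCK} selects at most \emph{five} functions per subdomain. A continuous choice with condition number at most $\kappa_0$ on this class needs at least
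$$c\,N\min\{\eta/\kappa_0,\ (H/h)^2\}$$
functions, once the minimum exceeds a fixed constant (Theorem~\ref{thm:3d}). At high contrast, therefore, no continuous choice is of smaller order than the space of all interface unknowns. The reason is that two interpenetrating conductors can be exchanged continuously in space. The function equal to $1$ on one and $-1$ on the other then returns with the opposite sign. We construct such exchanges with about as many parameters as there are interface nodes, while keeping a uniform Poincar\'e inequality.

Two further results delimit this obstruction. On a Lipschitz family with $q$ parameters, $lN+q$ continuous functions suffice (Theorem~\ref{thm:q}), and our three-dimensional families need $q$. In two dimensions, $3l$ continuous, locally supported functions per subdomain suffice for all coefficients at once (Theorem~\ref{thm:2d}). The lower bounds concern the worst coefficient of a class, and they do not exclude good performance on most samples from a distribution. Their constants are not optimized. The upper bounds assert continuity only, with no uniform modulus.

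The theory of spectral coarse spaces, see \cite{GE,DNSS,GenEO,WCK}, treats one coefficient at a time. Continuity of eigenspaces is classical when a spectral gap stays open \cite{Kato}, which cannot be assumed here. The closest work known to us is \cite{Fan}. Its authors observe that predicting a larger subspace makes learning easier, and they analyze this for curves of subspaces and for constant coefficients. We know of no earlier bound on the enlargement that continuity forces on a robust preconditioner.

Several of our tools have a history. The sign change of an eigenvector along a loop goes back to \cite{HLH}. The Borsuk--Ulam theorem gives lower bounds for continuous approximation methods in \cite{DHM}. Links between low eigenvectors, planarity, and antipodal maps appear in \cite{CdV,LS}. Our planar construction uses the sign structure of circular planar networks \cite{CIM}. It also borrows the use of boundary eigenvalue problems \cite{DNSS}, of weighted averages as constraints \cite{frugal}, and of constrained local Neumann problems \cite{Dohr}.

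Sections~\ref{sec:aux} and \ref{sec:alg} fix the setting and give an abstract lower bound. Section~\ref{sec:3d} treats three dimensions, and Section~\ref{sec:q} treats families with finitely many parameters. The planar constraints are constructed in Section~\ref{sec:arcs}, and the resulting preconditioner is analyzed in Section~\ref{sec:2d}.

\section{Auxiliary spaces and continuous coarse basis functions}\label{sec:aux}
Let $1/H$ be an even integer, and divide $\Omega$ into $N=H^{-r}$ cubes $\Omega_i$ of side $H$. Divide each of them into $m^r$ cubes of side $h=H/m$, and each small cube into $r!$ simplices around its main diagonal in the standard way. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $V(\omega)$ consist of their restrictions to $\omega$. Let $\cR$ be the set of positive coefficients that are constant on each simplex. It is an open subset of a Euclidean space.

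Let $\delta\le H/4$ be a positive multiple of $h$. Let $\Omega_i'$ consist of the points of $\Omega$ at distance less than $\delta$ from $\Omega_i$. Distances in $\Omega$ are taken in the maximum norm. We fix a continuous piecewise linear partition of unity $\{\theta_i\}$, independent of $\rho$, with $\theta_i\ge0$, $\theta_i=0$ in $\Omega\setminus\Omega_i'$, and $|\nabla\theta_i|\le C_\theta/\delta$. The positive constants $c$ and $C$, with or without subscripts, depend only on $C_\theta$.

The local bilinear forms of \cite{WCK} are
$$a_i(v,w)=\int_{\Omega_i}\rho\,\nabla v\cdot\nabla w\,dx,\qquad
s_i(v,w)=\int_{\Omega_i}\rho\sum_k|\nabla\theta_k|^2\,vw\,dx.$$
We put $a=\sum_ia_i$, denote its matrix on $V_h$ by $A$, and abbreviate $a(v,v)$ to $a(v)$, and likewise for other forms. The auxiliary functions of \cite{WCK} are the eigenfunctions of $a_i(\phi,w)=\lambda s_i(\phi,w)$ in $V(\Omega_i)$ with $\lambda<\Lambda$.

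\begin{definition}\label{def:class}
For $l\ge1$ and $\Lambda>0$, the class $\cR(l,\Lambda)$ consists of those $\rho\in\cR$ for which every $V(\Omega_i)$ has a subspace of codimension at most $l$ on which $\Lambda s_i(v)\le a_i(v)$.
\end{definition}

By the min-max principle, these are the coefficients with at most $l$ auxiliary functions in each subdomain.

\begin{definition}
A continuous rule of size $n_0$ on $\cK\subset\cR$ is a continuous map $\rho\mapsto(\psi_1(\rho),\dots,\psi_{n_0}(\rho))$ from $\cK$ to $V_h^{n_0}$. Its coarse space $V_0(\rho)$ is the span of these functions.
\end{definition}

The functions of a rule may be linearly dependent, may have global support, and may depend on the values of $\rho$ everywhere.

\section{The two-level Schwarz operator}\label{sec:alg}
Let $V_i=V_h\cap H_0^1(\Omega_i')$ for $i\ge1$, and let $V_0\subset V_h$ be a coarse space. With $P_i$ the $a$-orthogonal projection onto $V_i$, the preconditioned operator is $T=\sum_{i=0}^NP_i$. We denote its condition number by $\kappa(\rho,V_0)$. The one-level part is $\sum_{i\ge1}P_i=B^{-1}A$, where
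$$B^{-1}=\sum_{i=1}^NR_i^TA_i^{-1}R_i,$$
$R_i^T$ is the inclusion of $V_i$ in $V_h$, and $A_i=R_iAR_i^T$. The inner product $b(u,v)=\langle Bu,v\rangle$ depends smoothly on $\rho$. We use the standard identities \cite[Chapter~2]{TW}
\begin{equation}\label{split}
b(u)=\min_{u=u_1+\dots+u_N}\sum_{i=1}^Na(u_i),\qquad
a(T^{-1}u,u)=\min_{u=u_0+\dots+u_N}\sum_{i=0}^Na(u_i),
\end{equation}
where $u_i\in V_i$. Coloring the subdomains with $2^r$ colors gives
\begin{equation}\label{color}
1\le\lambda_{\max}(T)\le2^r+1.
\end{equation}
Let $\omega_k$ be the patch formed by $\Omega_k$ and the subdomains touching it. The nodal interpolant $I^h$ is stable in the $H^1$ seminorm on quadratic polynomials in each simplex. Hence $I^h(\theta_kv)\in V_k$ satisfies
\begin{equation}\label{pu}
a(I^h(\theta_kv))\le C\sum_{\Omega_i\subset\omega_k}\big(a_i(v)+s_i(v)\big),\qquad v\in V(\omega_k).
\end{equation}

Two coarse spaces serve for comparison. For $\rho\in\cR(l,\Lambda)$, the energy-minimizing space $V_{glb}$ of \cite[Lemma~4.1]{WCK} satisfies
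\begin{equation}\label{wck}
\dim V_{glb}\le lN,\qquad\kappa(\rho,V_{glb})\le C(1+\Lambda^{-1}).
\end{equation}
The second space, $V_\Gamma$, is spanned by the discrete harmonic extensions of all nodal basis functions on the interface $\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$. These form a continuous rule on $\cR$. Since $V_h$ is the $a$-orthogonal sum of $V_\Gamma$ and the spaces $V_h\cap H_0^1(\Omega_i)$, we have
\begin{equation}\label{interface}
\dim V_\Gamma\le rNm^{r-1},\qquad\kappa(\rho,V_\Gamma)\le2^r+1.
\end{equation}

\begin{lemma}\label{lem:BU}
Let $\mathbb S$ be a sphere centered at the origin of $\R^q$. Let $\xi\mapsto\rho_\xi\in\cR$ be continuous and even on $\mathbb S$, and let $\xi\mapsto u_\xi\in V_h\setminus\{0\}$ be continuous and odd. Assume that $b(u_\xi)\ge Ka(u_\xi)$ for the coefficient $\rho_\xi$. If $\psi_1,\dots,\psi_{n_0}:\mathbb S\to V_h$ are continuous and even and $n_0<q$, then there is $\xi\in\mathbb S$ such that $\kappa(\rho_\xi,V_0)\ge K$ for every subspace $V_0$ of the span of the $\psi_j(\xi)$.
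\end{lemma}
\begin{proof}
The map $\xi\mapsto(b(u_\xi,\psi_j(\xi)))_j\in\R^{n_0}$, with $b$ formed from $\rho_\xi$, is continuous and odd. By the Borsuk--Ulam theorem \cite{Mat}, such a map has a zero $\xi$ when $n_0\le q-1$. At this point $b(u_\xi-u_0)\ge b(u_\xi)$ for all $u_0\in V_0$. By \eqref{split}, $a(T^{-1}u_\xi,u_\xi)\ge b(u_\xi)\ge Ka(u_\xi)$. Thus $\lambda_{\min}(T)\le1/K$, and \eqref{color} gives the claim.
\end{proof}

\section{Analysis of condition numbers in three dimensions}\label{sec:3d}
Let $r=3$, and let $n$ be a positive multiple of $8$ with $32n\le m$. We build a network of $n^2$ wires crossing an interface, in which any two wires in the same row or column can be connected. Put
$$\eps=h\Big\lfloor\frac m{32n}\Big\rfloor\in\Big[\frac H{64n},\frac H{32n}\Big],\qquad
J=\Big\lfloor\frac H{2\eps}\Big\rfloor\in[16n,32n].$$
Group the subdomains into $N/2$ pairs that are adjacent in the first coordinate direction. In a given pair, place the origin at a mesh node nearest to the center of the common face. For integers $x,y,z$, the \emph{cell} $[x,y,z]$ is the closed cube $\eps((x,y,z)+[0,1]^3)$. It is a union of elements.

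For each \emph{label} $(\alpha,\beta)\in\{1,\dots,n\}^2$ we define three \emph{rods}, namely a wire, a row bar, and a column bar:
\begin{align*}
W_{\alpha\beta}&=\textstyle\bigcup_{0\le x<J}\,[x,4\alpha,4\beta],\\
Q^1_{\alpha\beta}&=\textstyle\bigcup_{4\le z\le4n}\,[2\beta,4\alpha+2,z],\\
Q^2_{\alpha\beta}&=\textstyle\bigcup_{4\le y\le4n}\,[2n+2\alpha,y,4\beta+2].
\end{align*}
The rods are pairwise disjoint closed boxes. They are joined by single cells called \emph{switches}:
\begin{align*}
[2\beta',4\alpha+1,4\beta]&\quad\text{joins $W_{\alpha\beta}$ to $Q^1_{\alpha\beta'}$},\\
[2n+2\alpha',4\alpha,4\beta+1]&\quad\text{joins $W_{\alpha\beta}$ to $Q^2_{\alpha'\beta}$}.
\end{align*}
A switch shares two opposite faces with the rods it joins. Distinct switches are attached to distinct wire cells. In the other subdomain of the pair we place the mirror image of this network, with the same labels.

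Each wire and its image form a \emph{double wire} of length at most $H$. Since $(4n+4)\eps<H/4-h/2$ and $H/4<J\eps\le H/2$, each of its two end faces has distance more than $H/4$ from the boundary of the subdomain containing it. All cells touching the network lie in the interior of the pair.

For a nonnegative $n\times n$ array $X$, define a weight $w[X]$ on the pair. It equals $X_{\alpha\beta}$ on the rods with label $(\alpha,\beta)$. On a switch it equals the smaller of the weights of the two rods joined, and elsewhere it is zero. We call $X$ \emph{flat} if the maximum of each row is attained at least $3n/8$ times. No lower bound is imposed on the entries.

\begin{lemma}\label{lem:poincare}
Let $X$ be flat, $w=w[X]$, and let $\Omega_i$ belong to the pair. On a subspace of $H^1(\Omega_i)$ of codimension at most two,
$$\int_{\Omega_i}wv^2\,dx\le CH^2\int_{\Omega_i}w|\nabla v|^2\,dx.$$
\end{lemma}
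\begin{proof}
Let $E=\int_{\Omega_i}w|\nabla v|^2dx$. We write $v_D$ for the mean of $v$ over a set $D$, and $\|\cdot\|_D$ for the $L^2(D)$ norm. If two cells $e,e'$ share a face, scaling gives $|v_e-v_{e'}|^2\le C\eps^{-1}\|\nabla v\|_{e\cup e'}^2$. Let a switch $S$ join a wire $W$ to a bar $Q$. Any cell of $W$ is linked to any cell of $Q$ by a chain of at most $Cn$ distinct cells of $W\cup S\cup Q$. The Cauchy--Schwarz inequality and averaging give
\begin{equation}\label{chain}
|v_W-v_Q|^2\le Cn\eps^{-1}\|\nabla v\|_{W\cup S\cup Q}^2.
\end{equation}

Let $\bar v$ be the array of the means $v_{W_{\alpha\beta}}$. We regard it as an element of the Hilbert space with norm $\|Y\|_X^2=\sum X_{\alpha\beta}Y_{\alpha\beta}^2$, omitting labels of weight zero. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the arrays that are constant along each row and along each column, respectively. Denote the nonzero row and column sums of $X$ by $X_{\alpha*}$ and $X_{*\beta}$.

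Multiply \eqref{chain} for $W_{\alpha\beta}$ and $Q^1_{\alpha\beta'}$ by $X_{\alpha\beta}X_{\alpha\beta'}/X_{\alpha*}$, and sum over $\alpha,\beta,\beta'$. This factor is at most the weight of the switch. Its sum over $\beta'$ is the weight of the wire, and its sum over $\beta$ is the weight of the bar. So the right side is at most $Cn\eps^{-1}E$. By Jensen's inequality in $\beta'$, the left side is at least $\sum X_{\alpha\beta}(\bar v_{\alpha\beta}-f_\alpha)^2$ for some numbers $f_\alpha$. Treating the columns in the same way, we find
\begin{equation}\label{rowcol}
\|\bar v-\Pi_1\bar v\|_X^2+\|\bar v-\Pi_2\bar v\|_X^2\le Cn\eps^{-1}E.
\end{equation}

The normalized indicators of the rows and of the columns are orthonormal bases of the ranges of $\Pi_1$ and $\Pi_2$. Flatness gives $X_{\alpha\beta}/X_{\alpha*}\le8/(3n)$. The squared singular values of $\Pi_2\Pi_1$ therefore have the sum
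$$\sum_{\alpha,\beta}\frac{X_{\alpha\beta}^2}{X_{\alpha*}X_{*\beta}}
\le\frac8{3n}\sum_\beta\sum_\alpha\frac{X_{\alpha\beta}}{X_{*\beta}}\le\frac83.$$
At most two of them exceed $8/9$. We require $\bar v$ to be orthogonal to the corresponding right singular vectors, which imposes at most two linear conditions on $v$. Then $\|\Pi_2\Pi_1\bar v\|_X\le(8/9)^{1/2}\|\bar v\|_X$. From \eqref{rowcol} and
$$\bar v-\Pi_2\Pi_1\bar v=(\bar v-\Pi_2\bar v)+\Pi_2(\bar v-\Pi_1\bar v)$$
we conclude that $\|\bar v\|_X^2\le Cn\eps^{-1}E$.

Each bar is joined to the wire with the same label by a switch of the same weight. Hence \eqref{chain} extends the last bound to $\sum_Dw_Dv_D^2\le Cn\eps^{-1}E$, where $D$ runs over all rods. A rod is a box with volume at most $32n\eps^3$ and sides at most $H$. The Poincar\'e inequality on boxes yields
$$\sum_Dw_D\|v\|_D^2\le32n\eps^3\sum_Dw_Dv_D^2+H^2E\le CH^2E.$$
Finally, if a switch $S$ is attached to the wire cell $e$, then $w_S\le w_e$ and $\|v\|_S^2\le C\|v\|_e^2+C\eps^2\|\nabla v\|_{S\cup e}^2$. Summing over the switches completes the proof.
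\end{proof}

We now let a parameter set the switches. For $\xi\in\R^{n\times n}$, let $t_\alpha(\xi)$ be the $(3n/8)$th largest entry in row $\alpha$, and put
$$X_{\alpha\beta}(\xi)=\max\{0,\min\{\xi_{\alpha\beta},\,t_\alpha(\xi),\,1\}\},\qquad X^\pm=X(\pm\xi).$$
Both arrays are flat and Lipschitz in $\xi$, and $X^+_{\alpha\beta}X^-_{\alpha\beta}=0$. For $\eta\ge1$, define on the pair
\begin{equation}\label{rho}
\rho[\xi]=1+(\eta-1)\big(w[X^+]+w[X^-]\big).
\end{equation}
This coefficient is even in $\xi$. The two weights are nonzero on different cells, so $1\le\rho[\xi]\le\eta$.

Consider next the continuous cellwise trilinear function with the value
$$\sigma_{\alpha\beta}=\min\{1,\eta X^+_{\alpha\beta}\}-\min\{1,\eta X^-_{\alpha\beta}\}$$
at all cell vertices of the rods with label $(\alpha,\beta)$, and the value zero at all other cell vertices. Let $U[\xi]\in V_h$ be its nodal interpolant. It is supported in the pair, and it is continuous and odd in $\xi$.

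\begin{lemma}\label{lem:family}
For every $\xi$, the coefficient \eqref{rho} satisfies the condition of Definition~\ref{def:class} in both subdomains of the pair, with $l=5$ and $\Lambda=\Lambda_0:=c_0(\delta/H)^2$. For this coefficient, $a(U[\xi])\le Cn^2H$.
\end{lemma}
\begin{proof}
Impose the conditions of Lemma~\ref{lem:poincare} for $X^+$ and for $X^-$, together with $\int_{\Omega_i}v\,dx=0$. Adding the three Poincar\'e inequalities with the factors in \eqref{rho} gives $\int_{\Omega_i}\rho v^2dx\le CH^2a_i(v)$. Thus $s_i(v)\le C(H/\delta)^2a_i(v)$.

The function $U[\xi]$ is constant on each rod. If $\rho>2$ on a switch, then the two rods it joins both have $\eta X^+>1$ or both have $\eta X^->1$, so $U[\xi]$ is constant on that switch too. Hence $\rho\le2$ wherever $\nabla U[\xi]\ne0$. The gradient is bounded by $C/\eps$ and supported in at most $Cn^3$ cells. It follows that $a(U[\xi])\le Cn^3\eps\le Cn^2H$.
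\end{proof}

\begin{lemma}\label{lem:code}
There are a subspace $L\subset\R^{n\times n}$ of dimension $n^2/8$ and a number $\tau>0$ with the following property. If $\xi\in L$ has Euclidean norm $|\xi|\ge\tau$, then on each of at least $3n^2/16$ double wires we have $\rho[\xi]=\eta$ and $|U[\xi]|=1$.
\end{lemma}
\begin{proof}
Let $L$ consist of the values, at $n^2$ distinct real points, of the polynomials of degree less than $n^2/8$. A nonzero element has fewer than $n^2/8$ zero entries. By compactness of the unit sphere, there is $\tau$ such that every $\xi\in L$ with $|\xi|\ge\tau$ has fewer than $n^2/8$ entries of modulus less than one.

At least $n/2$ rows then contain at most $n/4$ such entries. Each of these rows has at least $3n/8$ entries of modulus at least one that share a sign. At those entries $X^+=1$ or $X^-=1$.
\end{proof}

\begin{theorem}\label{thm:family}
Let $r=3$ and $\eta\ge1$. Let $n$ be a positive multiple of $8$ with $32n\le m$, and let $1\le q\le Nn^2/16$. There is a set $\cK\subset\cR(5,\Lambda_0)$ of coefficients with values in $[1,\eta]$, which is a Lipschitz image of a closed ball in $\R^q$, with the following property. For every continuous rule on $\cK$ of size $n_0<q$, there is $\rho\in\cK$ such that
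$$\kappa(\rho,V_0)\ge c_1\eta/n^2\qquad\text{for every subspace }V_0\subset V_0(\rho).$$
The same holds for every continuous map $\rho\mapsto V_0(\rho)$ from $\cK$ to the Grassmannian of $n_0$-dimensional subspaces of $V_h$, with $n_0<q$.
\end{theorem}
\begin{proof}
Choose a subspace $\Xi\subset L^{N/2}$ of dimension $q$. For $\xi=(\xi^1,\dots,\xi^{N/2})\in\Xi$, define on the $p$th pair
$$\rho_\xi=\rho[\xi^p],\qquad u_\xi=|\xi^p|\,U[\xi^p].$$
Let $R^2=N\tau^2$ and $\cK=\{\rho_\xi:|\xi|\le R\}$. By Lemma~\ref{lem:family}, $\cK\subset\cR(5,\Lambda_0)$, and $a(u_\xi)\le Cn^2HR^2$ on the sphere $|\xi|=R$.

Let $|\xi|=R$, and let $u_\xi=\sum_{i\ge1}u_i$ with $u_i\in V_i$. Take a pair with $|\xi^p|\ge\tau$, one of its subdomains $\Omega_i$, and one of the double wires of Lemma~\ref{lem:code}. Since $\delta\le H/4$, we have $u_i=u_\xi=\pm|\xi^p|$ on the end face in $\Omega_i$, and $u_i=0$ on the other end face. The energy of $u_i$ in this double wire is therefore at least $\eta\eps^2|\xi^p|^2/H$. The pairs with $|\xi^p|<\tau$ contribute at most $R^2/2$ to $|\xi|^2$. By \eqref{split},
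$$b(u_\xi)\ge\frac{3n^2}{16}\,\frac{\eta\eps^2}H\,\frac{R^2}2\ge c\,\eta HR^2\ge c_1\frac\eta{n^2}\,a(u_\xi).$$
The functions $\psi_j(\rho_\xi)$ are continuous and even in $\xi$, so Lemma~\ref{lem:BU} gives the first claim.

A continuous map into the Grassmannian defines a vector bundle over the ball $\{|\xi|\le R\}$ with $\xi$ and $-\xi$ identified. This quotient is a compact cone, hence contractible, and so the bundle is trivial. Thus $V_0(\rho_\xi)$ has a basis that is continuous and even in $\xi$, and Lemma~\ref{lem:BU} applies again.
\end{proof}

The bound holds for all subspaces of $V_0(\rho)$, so discarding some functions by a discontinuous classifier does not help. Neither does switching among a few rules. Suppose that $\cK$ is covered by $k$ closed sets, each carrying a continuous rule of size $n_0$. By the Tietze extension theorem, these rules combine into one continuous rule on $\cK$ of size $kn_0$. The conclusion therefore persists whenever $kn_0<q$.

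We can now state the main result. It should be compared with \eqref{wck}, by which $5N$ functions give $\kappa\le C(H/\delta)^2$ for every coefficient in $\cR(5,\Lambda_0)$.

\begin{theorem}\label{thm:3d}
Let $r=3$ and $m=H/h\ge256$. The least size $n_*$ of a continuous rule whose condition number is bounded on $\cR(5,\Lambda_0)$ satisfies
$$2^{-16}Nm^2\le n_*\le3Nm^2.$$
Moreover, suppose that a continuous rule of size $n_0$ has condition number at most $\kappa_0$ on $\{\rho\in\cR(5,\Lambda_0):1\le\rho\le\eta\}$. If $\min\{\eta/\kappa_0,m^2\}\ge C_2$, then
$$n_0\ge c_2N\min\{\eta/\kappa_0,m^2\}.$$
\end{theorem}
\begin{proof}
The upper bound is \eqref{interface}. For the lower bound on $n_*$, apply Theorem~\ref{thm:family} with $n=8\lfloor m/256\rfloor\ge m/64$ and $q=Nn^2/16$, and let $\eta\to\infty$. For the last claim, take the largest multiple $n$ of $8$ with $32n\le m$ and $c_1\eta/n^2>\kappa_0$. If $C_2$ is large enough, then $n\ge8$ and $n^2\ge c\min\{\eta/\kappa_0,m^2\}$. Theorem~\ref{thm:family} forces $n_0\ge Nn^2/16$.
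\end{proof}

\section{Families with finitely many parameters}\label{sec:q}
Theorem~\ref{thm:family} requires one coarse function for each parameter. A general position argument, of the kind used in \cite{SYC}, shows that this rate is exact. The rule below uses global eigenvectors and serves only as an existence result.

\begin{theorem}\label{thm:q}
Let $r=2$ or $3$, and let $\cK\subset\cR(l,\Lambda)$ be a Lipschitz image of a compact subset of $\R^q$. There is a continuous rule of size $lN+q$ with $\kappa(\rho,V_0(\rho))\le C(1+\Lambda^{-1})$ for all $\rho\in\cK$.
\end{theorem}
\begin{proof}
Let $\rho\in\cK$. By \eqref{split}, \eqref{pu}, and Definition~\ref{def:class}, we have $\lambda_*b(u)\le a(u)$ on a subspace of codimension at most $lN$, where $\lambda_*^{-1}=C(1+\Lambda^{-1})\ge1$. Hence the positive part
$$G(\rho)=\big(\lambda_*I-B^{-1/2}AB^{-1/2}\big)_+$$
has rank at most $lN$ on $\cK$. The map $G$ is locally Lipschitz on $\cR$, since taking the positive part is a metric projection in the Frobenius norm.

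Let $\mathcal U$ be the set of unit vectors lying in the range of $G(\rho)$ for some $\rho\in\cK$. Each is a normalized combination of at most $lN$ columns of $G(\rho)$. With $n_0=lN+q$, the set $\mathcal U$ is thus a countable union of Lipschitz images of bounded subsets of $\R^{n_0-1}$. Each image is covered by $O(t^{1-n_0})$ balls of radius $t$ centered at unit vectors.

For a unit vector $v$, consider the matrices $Z$ with $n_0$ columns and $\|Z\|\le1$. Those with $|Z^Tv|\le t$ have Lebesgue measure $O(t^{n_0})$. Letting $t\to0$, we see that almost every such $Z$ satisfies $Z^Tv\ne0$ for all $v\in\mathcal U$. Fix one. Then $G(\rho)Z$ and $G(\rho)$ have the same range on $\cK$.

Take the columns of $B^{-1/2}G(\rho)Z$ as the rule. They span the eigenvectors of $B^{-1}A$ with eigenvalues below $\lambda_*$. This space and its $a$-orthogonal complement are invariant under $T$. We have $T\ge I$ on the first and $T\ge\lambda_*I$ on the second. Now use \eqref{color}.
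\end{proof}

For the families of Theorem~\ref{thm:family} with $\eta$ large, the least size that attains this condition number bound thus lies between $q$ and $q+5N$.

\section{Continuous constraints in two dimensions}\label{sec:arcs}
Let $r=2$ and $1\le l\le(m-1)^2/3$. We replace the auxiliary functions of $\Omega_i$ by $3l$ functionals, which are essentially weighted averages over arcs of $\partial\Omega_i$. They are defined for all $\rho\in\cR$ and do not involve $\Lambda$. On our mesh, $a_i$ is the energy of a resistor network with a positive conductance on each horizontal and vertical edge of $\overline\Omega_i$.

Let $\hat s_i$ be the mass-lumped version of $s_i$. The weight in $s_i$ is constant on each triangle, so $s_i\le\hat s_i\le4s_i$. For a finite element function $v$ on $\Omega_i$, with no boundary condition imposed, let $\mathcal E_iv$ minimize $a_i+\hat s_i$ among the functions that agree with $v$ on $\partial\Omega_i$. Let $S$ be the Schur complement of $a_i+\hat s_i$ on the nodes of $\partial\Omega_i$. We put
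$$\mu_x=\sum_yS_{xy},\qquad\mu_i(v)=\sum_{x\in\partial\Omega_i}\mu_xv(x)^2.$$

\begin{lemma}\label{lem:mu}
The weights $\mu_x$ are nonnegative and continuous in $\rho$, and
$$\mu_i(v)\le(a_i+\hat s_i)(\mathcal E_iv)\le a_i(v)+\mu_i(v).$$
\end{lemma}
\begin{proof}
Let $S^0$ be the Schur complement of $a_i$. Its rows sum to zero. The matrix of $a_i$ has nonpositive off-diagonal entries, and its interior block $A_{II}$ is a nonsingular $M$-matrix. For a diagonal matrix $D\ge0$ we therefore have $0\le(A_{II}+D)^{-1}\le A_{II}^{-1}$ entrywise. It follows that $S\ge S^0$ entrywise and that $S_{xy}\le0$ for $x\ne y$. In particular $\mu_x\ge0$. Moreover,
$$(a_i+\hat s_i)(\mathcal E_iv)=\tfrac12\sum_{x\ne y}|S_{xy}|\,(v(x)-v(y))^2+\mu_i(v).$$
The first term on the right is at most the same expression for $S^0$, which is at most $a_i(v)$. Continuity is clear.
\end{proof}

The lemma gives $\mu_i\le a_i+4s_i$. For $\rho\in\cR(l,\Lambda)$ and $K=1+4/\Lambda$, we conclude that
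\begin{equation}\label{muK}
\mu_i(v)\le Ka_i(v)\quad\text{on a subspace of $V(\Omega_i)$ of codimension at most $l$.}
\end{equation}

The set $\partial\Omega_i\cap\partial\Omega$ is empty or connected. Number the remaining nodes of $\partial\Omega_i$ consecutively as $x_1,\dots,x_M$. For $t\in(p-1,p]$, put $\tilde v(t)=v(x_p)$ and $d\mu=\mu_{x_p}dt$. Then $\mu_i(v)=\int_0^M\tilde v^2d\mu$ for $v\in V(\Omega_i)$. For a linear functional $\gamma$ that vanishes on the null space of $a_i$ in $V(\Omega_i)$, let $\|\gamma\|_*=\sup\{\gamma(v):a_i(v)\le1\}$. Planarity enters through the next lemma.

\begin{lemma}\label{lem:planar}
Let $I_j\subset[0,M]$ be finitely many intervals with disjoint interiors. Let $\chi_j\in L^2(\mu)$ vanish outside $I_j$ and have integral zero, and put $\gamma_j(v)=\int\chi_j\tilde v\,d\mu$. Then
$$\Big\|\sum_j\gamma_j\Big\|_*^2\le2\sum_j\|\gamma_j\|_*^2.$$
\end{lemma}
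\begin{proof}
For $1\le p<M$, let $d_p(v)=v(x_p)-v(x_{p+1})$, and let $g_p\in V(\Omega_i)$ satisfy $a_i(g_p,\cdot)=d_p$. The matrix $D_{pk}=a_i(g_p,g_k)=d_k(g_p)$ is symmetric and positive semidefinite. We claim that $D_{pk}\le0$ for $p<k$; compare \cite{CIM}.

Contract the Dirichlet nodes, if any, to one vertex. The network is still drawn in a disc with $x_1,\dots,x_M$ in order on its boundary, and $g_p$ is the potential of a unit current from $x_p$ to $x_{p+1}$. Every component of a set $\{g_p\ge t\}$ contains $x_p$. Otherwise a positive current would leave a set that contains no source. Likewise, every component of $\{g_p\le t\}$ contains $x_{p+1}$. If $g_p(x_k)>g_p(x_{k+1})$, there are thus vertex-disjoint paths from $x_k$ to $x_p$ and from $x_{k+1}$ to $x_{p+1}$. This is impossible, since either $k=p+1$ or the four endpoints alternate on the boundary. The claim follows.

The functional $\gamma_j$ combines consecutive nodal values with coefficients of sum zero. So $\gamma_j=\sum_py_{j,p}d_p$, where $y_j$ is supported on the integers interior to $I_j$. These supports are disjoint, and $\|\gamma_j\|_*^2=y_j^TDy_j$. Write $|y_j|$ for the entrywise modulus. Using the signs of $D$, then its semidefiniteness at $\sum_j|y_j|$, and then the signs again, we obtain
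$$\sum_{j\ne k}y_j^TDy_k\le-\sum_{j\ne k}|y_j|^TD|y_k|\le\sum_j|y_j|^TD|y_j|\le\sum_jy_j^TDy_j.$$
Adding $\sum_jy_j^TDy_j$ to both sides proves the lemma.
\end{proof}

For $I=[t,t']\subset[0,M]$, define
$$\mathrm{Var}_I(v)=\min_{z\in\R}\int_I(\tilde v-z)^2d\mu,\qquad
P(I)=\max_{v\in V(\Omega_i),\ a_i(v)\le1}\mathrm{Var}_I(v),$$
and $F(t,t')=P(I)+(t'-t)/M$. The function $F$ is jointly continuous in $t$, $t'$, and $\rho$. It vanishes for $t=t'$ and increases strictly when the interval is enlarged.

\begin{lemma}\label{lem:arcs}
There is a unique partition $0=t_0<\dots<t_{3l}=M$ such that $F$ has a common value $\bar F$ on all the intervals $I_j=[t_{j-1},t_j]$. It depends continuously on $\rho\in\cR$. If $\rho\in\cR(l,\Lambda)$, then $\bar F\le2K+1$.
\end{lemma}
\begin{proof}
For $f\ge0$, put $t_0(f)=0$ and define $t_j(f)\in[t_{j-1}(f),M]$ by
$$F(t_{j-1},t_j)=\min\{f,F(t_{j-1},M)\}.$$
These points are uniquely determined and continuous in $f$. We have $t_{3l}(0)=0$, and $t_{3l}(f)=M$ for large $f$. Let $\bar F>0$ be the least $f$ with $t_{3l}(f)=M$. For $f<\bar F$ all the intervals have the value $f$, and by continuity the same holds at $\bar F$.

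If two such partitions $(t_j)$ and $(t_j')$ had values $\bar F<\bar F'$, monotonicity would give $t_j<t_j'$ for all $j\ge1$ by induction. This fails for $j=3l$. Equal values give equal partitions. So the partition is unique. A limit of such partitions along a convergent sequence of coefficients is such a partition for the limit coefficient, and continuity follows by compactness.

Suppose now that $\rho\in\cR(l,\Lambda)$ and $\bar F>2K+1$. Then $P(I_j)>2K$ for all $j$. Take a maximizer $v$ in the definition of $P(I_j)$, restrict $\tilde v$ to $I_j$, subtract its $\mu$-mean there, and normalize. This gives orthonormal functions $\chi_j\in L^2(\mu)$ as in Lemma~\ref{lem:planar}, with $\|\gamma_j\|_*^2\ge P(I_j)>2K$.

The Gram matrix of the functionals $\gamma_j/\|\gamma_j\|_*$ has trace $3l$, and by Lemma~\ref{lem:planar} its eigenvalues are at most $2$. At least $l+1$ of them are at least $1/2$, since otherwise the trace would be less than $2l+l$. On a subspace of $\R^{3l}$ of dimension $l+1$ we thus have
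$$\Big\|\sum_jz_j\gamma_j\Big\|_*^2\ge\frac12\sum_jz_j^2\|\gamma_j\|_*^2>K|z|^2,\qquad z\ne0.$$
So the map $v\mapsto(\gamma_j(v))_j$ has $l+1$ singular values above $K^{1/2}$ with respect to $a_i$. By Bessel's inequality, $\mu_i(v)\ge\sum_j\gamma_j(v)^2>Ka_i(v)$ for all nonzero $v$ in a subspace of dimension $l+1$. This contradicts \eqref{muK}.
\end{proof}

The averages over the $I_j$ may be linearly dependent, so we add an interior term. Apply the Gram--Schmidt process for $a_i$ to $3l$ fixed nodal basis functions interior to $\Omega_i$, and call the results $\zeta_j^{(i)}$. Define
$$\ell_j^{(i)}(v)=\mu(I_j)^{-1/2}\int_{I_j}\tilde v\,d\mu+a_i(v,\zeta_j^{(i)}),\qquad j=1,\dots,3l,$$
where the first term is zero if $\mu(I_j)=0$. That term is bounded by $\mu(I_j)^{1/2}\max|v|$, so the functionals are continuous on all of $\cR$. Clearly $\ell_j^{(i)}(\zeta_{j'}^{(i')})$ is one if $(i,j)=(i',j')$ and zero otherwise. Bessel's inequality gives
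\begin{equation}\label{ellbound}
|\ell^{(i)}(v)|^2\le2\mu_i(v)+2a_i(v).
\end{equation}

\begin{lemma}\label{lem:kernel}
If $\rho\in\cR(l,\Lambda)$, $v\in V(\Omega_i)$, and $\ell^{(i)}(v)=0$, then $\mu_i(v)\le(7+16/\Lambda)\,a_i(v)$.
\end{lemma}
\begin{proof}
On $I_j$, let $\chi_j$ be $\tilde v$ minus its $\mu$-mean there, and let $\chi_j=0$ elsewhere. Then $\gamma_j(v)=\mathrm{Var}_{I_j}(v)$ and $\|\gamma_j\|_*^2\le\bar F\,\mathrm{Var}_{I_j}(v)$. Let $\Sigma=\sum_j\mathrm{Var}_{I_j}(v)$. Lemma~\ref{lem:planar} gives $\Sigma^2\le2\bar F\,\Sigma\,a_i(v)$. Since $\ell^{(i)}(v)=0$,
$$\mu_i(v)=\Sigma+\sum_ja_i(v,\zeta_j^{(i)})^2\le(2\bar F+1)\,a_i(v).$$
By Lemma~\ref{lem:arcs}, $2\bar F+1\le4K+3=7+16/\Lambda$.
\end{proof}

\section{Analysis of condition numbers in two dimensions}\label{sec:2d}
We obtain basis functions from these constraints by energy minimization on patches. For $z=(z_j^{(i)})\in\R^{3lN}$, put
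$$E_kz=\mathop{\mathrm{argmin}}\Big\{\sum_{\Omega_i\subset\omega_k}a_i(v)\ :\ v\in V(\omega_k),\ \ \ell^{(i)}(v)=z^{(i)}\ \text{for }\Omega_i\subset\omega_k\Big\}.$$
The constraints are independent because of the functions $\zeta_j^{(i)}$. If $V(\omega_k)$ contains the constants, the constraints do not all vanish on them. Indeed, $\theta_k$ is not constant on $\omega_k$, so $\hat s_i\ne0$ for some $\Omega_i\subset\omega_k$, and there $\mu_i(1)=(a_i+\hat s_i)(\mathcal E_i1)>0$. The saddle point system for $E_k$ is thus nonsingular, and $E_k$ is continuous in $\rho$.

Let $\Psi^0z\in V_\Gamma$ be the discrete harmonic function whose nodal values on $\Gamma$ are those of $\sum_k\theta_kE_kz$, and put
\begin{equation}\label{Psi}
\Psi z=\Psi^0z+\sum_{i,j}\big(z_j^{(i)}-\ell_j^{(i)}(\Psi^0z)\big)\,\zeta_j^{(i)}.
\end{equation}
The coarse basis functions $\psi_j^{(i)}$ are the images of the coordinate vectors under $\Psi$. They are continuous in $\rho$, and they are linearly independent because $\ell_j^{(i)}(\Psi z)=z_j^{(i)}$. Only the patches containing $\Omega_i$ contribute to $\psi_j^{(i)}$. Their union $\Omega_{i,2}$ consists of $\Omega_i$ and two layers of neighboring subdomains. The function $\psi_j^{(i)}$ vanishes outside $\Omega_{i,2}$ and depends only on the values of $\rho$ there.

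\begin{lemma}\label{lem:stable}
Let $\rho\in\cR(l,\Lambda)$. Every $u\in V_h$ has a decomposition $u=\sum_{k=0}^Nu_k$, with $u_0$ in the range of $\Psi$ and $u_k\in V_k$ for $k\ge1$, such that
$$\sum_{k=0}^Na(u_k)\le C(1+\Lambda^{-1})\,a(u).$$
\end{lemma}
\begin{proof}
Let $z^{(i)}=\ell^{(i)}(u)$ and $u_0=\Psi z$. On $\omega_k$, put $w_k=u-E_kz$. This function satisfies the homogeneous constraints, so it is orthogonal to $E_kz$ in the energy of $\omega_k$. Its energy in $\omega_k$ is therefore at most that of $u$. Each subdomain lies in at most nine patches, and Lemma~\ref{lem:kernel} gives
\begin{equation}\label{wk}
\sum_k\sum_{\Omega_i\subset\omega_k}\big(a_i(w_k)+\mu_i(w_k)\big)\le C(1+\Lambda^{-1})\,a(u).
\end{equation}
Let $\hat w_k\in V(\omega_k)$ equal $\mathcal E_iw_k$ on each $\Omega_i\subset\omega_k$, and put $u_k'=I^h(\theta_k\hat w_k)\in V_k$. By \eqref{pu}, Lemma~\ref{lem:mu}, and \eqref{wk},
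$$\sum_ka(u_k')\le C(1+\Lambda^{-1})\,a(u).$$
By coloring, the energy of $v=u-\sum_ku_k'$ obeys a bound of the same form. At the nodes of $\Gamma$ we have $v=u-\sum_k\theta_kw_k=\Psi^0z$. Since $\Psi^0z$ is discrete harmonic, $a(\Psi^0z)\le a(v)$.

The sum in \eqref{Psi} has energy $\sum_i|\ell^{(i)}(u-\Psi^0z)|^2$. At each node of $\Gamma$, the value of $u-\Psi^0z$ is a convex combination of the values of the $w_k$. By \eqref{ellbound}, this energy is therefore at most
$$2a(u-\Psi^0z)+2\sum_k\sum_{\Omega_i\subset\omega_k}\mu_i(w_k)\le C(1+\Lambda^{-1})\,a(u).$$
This bounds $a(u_0)$. Finally, $v-u_0$ vanishes on $\Gamma$. It is the $a$-orthogonal sum of its restrictions $u_k''\in V_k$ to the subdomains $\Omega_k$. We take $u_k=u_k'+u_k''$.
\end{proof}

Together with \eqref{split} and \eqref{color}, the lemma yields the planar result.

\begin{theorem}\label{thm:2d}
Let $r=2$ and $1\le l\le(m-1)^2/3$. The $3lN$ functions $\psi_j^{(i)}$ form a continuous rule on all of $\cR$ and are linearly independent for every $\rho$. Each $\psi_j^{(i)}$ is supported in $\overline\Omega_{i,2}$ and is determined by the values of $\rho$ there. For every $\Lambda>0$ and every $\rho\in\cR(l,\Lambda)$, their span satisfies
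$$\kappa(\rho,V_0(\rho))\le C(1+\Lambda^{-1}),$$
where $C$ does not depend on $\rho$, $l$, $\Lambda$, $h$, $H$, or $\delta$.
\end{theorem}

\end{document}
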